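# On the Number of Low-Accuracy Corrections That a Deterministic Algorithm Needs for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A corrector in an interior point method is a cheap approximate solution of a nonlinear subproblem. We ask how quickly a Linear Programming (LP) problem can be solved if *any* convex feasibility subproblem, posed in the primal or in the dual variables, may be solved to relative accuracy $\delta$. The solver is a black box that returns an approximate point or a certificate of infeasibility, and the constraint matrix is seen only through its answers. Consider problems with $n$ variables, $m$ equations and a known point on the central path. We prove that the optimal worst-case number of calls with which a deterministic algorithm reduces the objective error to $\epsilon$ times the initial duality gap is

$$\Theta\big(\min\{m,\ n-m,\ \sqrt{\delta n}\,\log(1/\epsilon)\}\big),$$

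provided that $(\log n)^2/n\le\delta\le1$ and $\epsilon\le1/2$. The last term is attained by a new long-step primal-dual algorithm that moves along the certificates. The lower bound remains valid if exact Newton systems, with arbitrary positive definite scalings, are also allowed as calls. In this model, therefore, no corrector of fixed relative accuracy improves on the order $\sqrt n$ when $m$ and $n-m$ are large.

## 1 Introduction

Most successful Interior Point Methods (IPMs) for Linear Programming (LP) add one or more correctors to the Newton direction [10, 18]. Their theoretical benefit is clearest in the Primal-Dual Second-Order Corrector (PDSOC) algorithm of Cartis [4], whose outline goes back to Zhang and Zhang [23]. Cartis interprets its step as a Taylor approximation of a nonlinear path from the current iterate to a target on the central path. The single corrector lowers the long-step iteration bound from $\mathcal O(n\log(1/\epsilon))$ to $\mathcal O(n^{3/4}\log(1/\epsilon))$. Approximations of order $r$ lower the exponent to $(r+1)/(2r)$ [13], which tends to the exponent $1/2$ of short-step methods [22] but does not pass it.

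This interpretation raises a question that does not depend on Taylor series. If the nonlinear subproblem were solved exactly, one iteration would halve the duality gap. How much of this gain survives when it is solved approximately, by whatever means? We answer the question in a black-box model. An algorithm may submit any compact convex set $K$ and ask whether it contains a primal, or a dual, feasible direction. It receives either a certificate that it does not, or a feasible direction in the enlarged set $K+\delta(K-K)$. The set may describe a barrier subproblem, a trust region in any norm, or the LP problem itself, and the accuracy $\delta$ is invariant under changes of variables. Exact Newton systems may also be solved. A point on the central path is assumed to be known.

Firstly, we give an algorithm that reduces the duality gap by a factor $\epsilon\le 1/2$ in $\mathcal O((\sqrt{\delta n}+\log n)\log(1/\epsilon))$ calls (Theorem 4.4). It solves no Newton systems, and its iterates stay in a wide neighbourhood of the central path.

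Secondly, we prove a lower bound for all deterministic algorithms in the model, which holds when $\delta n$ exceeds an absolute constant (Theorem 5.6). It assumes nothing about neighbourhoods, stepsizes, memory, or the work done between calls. The two bounds determine the complexity up to constant factors for $(\log n)^2/n\le\delta\le1$ (Theorem 6.2). Thus the factor $\sqrt n$ is not caused by linearization, since it persists when the quadratic model is replaced by an arbitrary convex one of fixed accuracy. Moreover, for large $m$ and $n-m$, halving the gap in a bounded number of calls requires $\delta=\mathcal O(1/n)$.

Approximate solvers have been used inside accurate ones before. For linear systems, and for $\ell_p$ regression with fixed $1<p<\infty$ [1], a logarithmic number of crude solves is enough. The iterative refinement of Gleixner, Steffy and Wolter [9, 8] achieves a similar rate for LP, but it assumes small absolute residuals however large the solution of the correction problem may be. Graven and Nannicini [11] show that these solutions can grow exponentially. Dadush, Natura and Végh [5] use solves whose error is inverse polynomial in $n$ and in a condition number. Jiang, Kyng and Zöcklein [14] obtain logarithmically many iterations by solving a nonlinear centring equation to residual $n^{-5}$. For unit-capacity flows, nonlinear subproblems have given fewer than $\sqrt n$ iterations [16]. We know of no earlier determination of the trade-off between the accuracy and the number of solves for general LP problems.

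The lower bounds of Todd and Ye [21], Deza, Nematollahi and Terlaky [6], and Allamigeon et al. [2] concern particular search directions or paths. Ours uses a resisting oracle in the sense of Nemirovsky and Yudin [19], as does the recent bound of Diakonikolas and Kornowski [7] on matrix-vector products for packing problems. One step adapts the barrier argument of Batson, Spielman and Srivastava [3]. The restriction to deterministic algorithms matters: the randomized method of Lee and Sidford [17] needs only about $\sqrt m$ linear solves, up to logarithmic factors.

The paper is organized as follows. Section 2 fixes the notation and the model. Section 3 describes the new algorithm, and Section 4 analyses it. Section 5 proves the lower bound. Section 6 combines the two bounds and derives some consequences, and Section 7 concludes.

## 2 Some LP notation and the model of computation

Let $A$ be an $m\times n$ matrix of rank $m$, where $1\le m<n$, and consider minimizing $c^\top x$ subject to $Ax=b$, $x\ge0$. Suppose that a point on the primal-dual central path is known. After a diagonal scaling, its primal variables and dual slacks both equal $e:=(1,\dots,1)$. Let $\mathcal L$ be the null space of the scaled matrix. The problem and its dual are then equivalent to

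$$\min\ e^\top x\quad\text{subject to}\quad x\in e+\mathcal L,\quad x\ge0, \tag{P}$$

$$\min\ e^\top s\quad\text{subject to}\quad s\in e+\mathcal L^\perp,\quad s\ge0. \tag{D}$$

Let $f^*$ be the optimal value of (P). Every feasible pair satisfies $0\le e^\top x-f^*\le x^\top s$, and the initial duality gap is $n$. We write $x\circ s$ for the componentwise product, $e_i$ for the coordinate vectors and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural unless a base is shown.

Fix $\delta\in(0,1]$. An algorithm learns about $\mathcal L$ only through *calls* of the following two kinds.

**A weak call.** The algorithm chooses $\mathcal V\in\{\mathcal L,\mathcal L^\perp\}$ and a nonempty compact convex set $K\subset\mathbb R^n$. It receives one of

$$\text{a point}\quad d\in\mathcal V\cap\big(K+\delta(K-K)\big), \tag{2.1a}$$

$$\text{a certificate}\quad d\in\mathcal V^\perp\ \text{ with }\ d^\top y>0\ \text{ for all } y\in K. \tag{2.1b}$$

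A point exists if $K$ meets $\mathcal V$, and a certificate exists otherwise. When several answers are valid, any of them may be returned. This is an affine invariant relative of the weak problems in [12].

**A Newton call.** The algorithm chooses a symmetric positive definite matrix $M$ and a vector $z$. It receives the unique solution of

$$dx+M\,ds=z,\qquad dx\in\mathcal L,\quad ds\in\mathcal L^\perp. \tag{2.2}$$

Each iteration of the PDSOC algorithm makes two Newton calls with $M=\operatorname{diag}(x_i/s_i)$. Note also that (2.1a) yields some $y\in K$ with $\operatorname{dist}(y,\mathcal V)\le\delta\operatorname{diam}K$ in every norm. Our lower bound therefore covers solvers that guarantee only such a residual or a certificate.

A *deterministic algorithm* knows $n$, $m$, $\delta$ and $\epsilon$. It chooses each call, and finally its output, as an arbitrary function of the previous answers. We denote by $\mathcal C(n,m,\delta,\epsilon)$ the least $T$ for which some deterministic algorithm, for every $\mathcal L$ of dimension $n-m$ and all valid answers, makes at most $T$ calls and outputs a feasible $x$ with

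$$e^\top x-f^*\le\epsilon n. \tag{2.3}$$

## 3 The Primal-Dual Certificate Corrector (PDCC) algorithm

Subsection 3.1 defines the algorithm, and Subsection 3.2 explains the choice of its subproblems.

### 3.1 Description of the algorithm

Let

$$G:=\min\Big\{\sqrt{n/\delta},\ \frac{n}{1+\log(1+n)}\Big\},\qquad\text{so that}\qquad G\le n\quad\text{and}\quad\delta G^2\le n. \tag{3.1}$$

We define a continuous function on $[0,\infty)$ by $\psi(0):=0$ and

$$\psi(\tau):=\tau+G\log\Big(1+\frac\tau G\Big)+\frac Gn\Big[\tau\log\Big(1+\frac n\tau\Big)+n\log\Big(1+\frac\tau n\Big)\Big].$$

Its derivatives are

$$\psi'(\tau)=1+\frac G{G+\tau}+\frac Gn\log\Big(1+\frac n\tau\Big),\qquad -\psi''(\tau)=\frac G{(G+\tau)^2}+\frac G{\tau(\tau+n)}. \tag{3.2}$$

Thus $\psi$ is increasing and strictly concave, and $\psi'$ decreases from $\infty$ to $1$. For $\tau\ge1$, (3.1) gives $\psi(\tau)\le2\tau+(G/n)\tau(1+\log(1+n))\le3\tau$. Hence

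$$\psi(\tau)\le3\tau+3,\qquad\tau\ge0. \tag{3.3}$$

Our barrier is $\phi(v):=\sup_{\tau\ge0}\{\psi(\tau)-v\tau\}$. It is convex, nonnegative and nonincreasing, and it is finite exactly when $v>1$. In that case the supremum is attained at the unique $\tau>0$ with $\psi'(\tau)=v$, and (3.3) provides

$$\phi(v)\le2\tau+3,\qquad\text{and}\qquad\phi(v)\le3\ \text{ if } v\ge3. \tag{3.4}$$

For $\mu>0$, we use the merit function

$$F(x,s,\mu):=\sum_{i=1}^n\big[v_i+\phi(v_i)\big],\qquad v_i:=\frac{x_is_i}\mu. \tag{3.5}$$

When it is finite, let $\tau_i$ satisfy $\psi'(\tau_i)=v_i$, and for $a\ge0$ put

$$D_i(a):=\phi(v_i)+v_ia-\psi(a)=\int_{\tau_i}^a(a-u)\,\big(-\psi''(u)\big)\,du\ \ge0. \tag{3.6}$$

The set

$$\mathcal T:=\Big\{a\in\mathbb R^n:\ a\ge0,\ \ \sum_{i=1}^nD_i(a_i)\le \frac G{400}\Big\} \tag{3.7}$$

is convex and contains $(\tau_1,\dots,\tau_n)$. It is compact because each $v_i>1$.

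**The PDCC algorithm:**

Let $x:=e$, $s:=e$ and $\mu:=1/3$.

*Step 1:* If $x^\top s\le\epsilon n$, STOP.

*Step 2:* If $F(x,s,\mu)\le100n$, replace $\mu$ by $\mu/2$ and go to Step 1.

*Step 3:* Make one weak call with $\mathcal V=\mathcal L$ and $K=\{x\circ(a-e):a\in\mathcal T\}$, and another with $\mathcal V=\mathcal L^\perp$ and $K=\{s\circ(a-e):a\in\mathcal T\}$.

*Step 4:* If the first call returns a certificate $d$, replace $s$ by $s+\theta d$. Otherwise, take the certificate $d$ from the second call and replace $x$ by $x+\theta d$. In either case, choose $\theta\ge0$ by a linesearch that reduces $F$ by at least $G/400$. Go to Step 1. $\diamond$

Section 4 shows that Step 4 is well defined.

### 3.2 A motivation for the choice of subproblems

The obvious use of a weak call is to submit the LP problem itself, for example $K=\{x-e:x\ge0,\ e^\top x\le n/2\}$. The answer may then be

$$d=-\tfrac12e+\tfrac12\delta n\,(e_1-e_2),$$

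along which the stepsize from $e$ cannot exceed $2/(1+\delta n)$. Because $K$ permits large positive components, its enlargement permits large negative ones.

The sets in Step 3 are smaller. Roughly speaking, a small component may grow to order $G$, so it may become negative by order $\delta G$. The resulting error in the inner product of a primal and a dual answer is of order $\delta G^2\le n$, which is too small to make them orthogonal when $F>100n$. One call must then return a certificate, and a certificate reduces $F$ by order $G$. The next section makes this precise.

## 4 On the complexity of the PDCC algorithm

The main result of this section is Theorem 4.4. In the three lemmas that precede it, $(x,s)$ is strictly feasible and $F(x,s,\mu)$ is finite.

**Lemma 4.1** *If the first call of Step 3 returns a certificate $d$, then there is $\theta\ge0$ such that $s+\theta d$ is strictly feasible and $F(x,s+\theta d,\mu)\le F(x,s,\mu)-G/400$. The analogous statement holds for the second call and $x$.*

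**Proof.** Consider minimizing $\sum_iD_i(a_i)$ over $a\ge0$ subject to $(x\circ d)^\top(a-e)/\mu\le0$. By (2.1b), no point of $\mathcal T$ is feasible, so the optimal value is at least $G/400$. The constraint is affine and holds at the interior point $a=e$. Hence a Lagrange multiplier $\theta\ge0$ exists [20, Theorem 28.2], and

$$
\begin{aligned}
\frac G{400}&\le\inf_{a\ge0}\ \sum_{i=1}^n\Big[D_i(a_i)+\frac{\theta x_id_i}\mu(a_i-1)\Big]\\
&=\sum_{i=1}^n\Big[\phi(v_i)-\phi\Big(v_i+\frac{\theta x_id_i}\mu\Big)-\frac{\theta x_id_i}\mu\Big]=F(x,s,\mu)-F(x,s+\theta d,\mu).
\end{aligned}
$$

The new value of $F$ is therefore finite, which implies $x_i(s_i+\theta d_i)>\mu$ for all $i$. Since $d\in\mathcal L^\perp$, the new point is strictly feasible. The second statement follows by symmetry. □

**Lemma 4.2** *Let $a\ge0$ and $\omega:=|a-\tau_i|$. If $\omega>\tau_i/6$ and $D_i(a)\le G/400$, then*

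$$\omega^2\le8G\,D_i(a)\qquad\text{and}\qquad\omega\le\frac{28n}G\,D_i(a). \tag{4.1}$$

**Proof.** Every $u$ between $\tau_i$ and $a$ is at most $7\omega$. By (3.2) and (3.6),

$$D_i(a)\ge\frac{\omega^2}2\Big[\frac G{(G+7\omega)^2}+\frac G{7\omega(7\omega+n)}\Big].$$

If $7\omega\ge G$, the first term alone is at least $G/392$, contrary to the hypothesis. Thus $7\omega<G\le n$, and so $D_i(a)\ge\omega^2/(8G)+G\omega/(28n)$. □

**Lemma 4.3** *If both calls of Step 3 return points, then $F(x,s,\mu)\le100n$.*

**Proof.** The two points have the form $x\circ(\alpha-e)\in\mathcal L$ and $s\circ(\beta-e)\in\mathcal L^\perp$, where

$$\alpha=a^1+\delta(a^2-a^3),\qquad\beta=a^4+\delta(a^5-a^6),\qquad a^1,\dots,a^6\in\mathcal T.$$

They are orthogonal, and therefore

$$F(x,s,\mu)=\sum_{i=1}^nE_i,\qquad E_i:=v_i+\phi(v_i)-v_i(\alpha_i-1)(\beta_i-1). \tag{4.2}$$

Let $\omega_i:=\max_k|a_i^k-\tau_i|$ and $\overline D_i:=\max_kD_i(a^k_i)$. By (3.7),

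$$\sum_i\overline D_i\le0.015\,G. \tag{4.3}$$

We bound $E_i$ in three cases.

*Case 1: $v_i>6$.* Let $\bar a:=\max_ka_i^k$. From (3.3) and (3.6) we have $\overline D_i\ge v_i\bar a/2-3$, that is, $v_i\bar a\le2\overline D_i+6$. Both $\alpha_i$ and $\beta_i$ lie in $[-\delta\bar a,2\bar a]$. Using (3.4) and $v_i\bar a^2\le(v_i\bar a)^2/6$, we obtain

$$E_i\le3+4v_i\bar a+2\delta v_i\bar a^2\le51+8\overline D_i+3\delta\overline D_i^{\,2}.$$

*Case 2: $v_i\le6$ and $\omega_i\le\tau_i/6$.* Here $\alpha_i,\beta_i\in[\tau_i/2,3\tau_i/2]$, and (3.4) gives $v_i+\phi(v_i)\le9+2\tau_i$. If $\tau_i\ge2$, then $E_i\le9+2\tau_i-(\tau_i/2-1)^2\le17$. If $\tau_i<2$, then $(\alpha_i-1)(\beta_i-1)\ge-2$, and so $E_i\le25$.

*Case 3: $v_i\le6$ and $\omega_i>\tau_i/6$.* Now $\alpha_i,\beta_i\in[-2\delta\omega_i,9\omega_i]$, which gives $(\alpha_i-1)(\beta_i-1)\ge-9\omega_i(1+2\delta\omega_i)$. Since $v_i+\phi(v_i)\le9+12\omega_i$, it follows that

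$$E_i\le9+66\,\omega_i+108\,\delta\omega_i^2.$$

By Lemma 4.2 and (4.3), the sums of $\omega_i$ and of $\omega_i^2$ over the indices in this case are at most $0.42n$ and $0.12G^2$, respectively.

We add these estimates, using (3.1) and (4.3). The constant terms contribute at most $51n$, the other terms of Case 1 at most $n$, and those of Case 3 at most $41n$. The total is less than $100n$. □

**Theorem 4.4** *Let $\delta\in(0,1]$ and $\epsilon\in(0,1/2]$. For every $\mathcal L$ and all valid answers, the PDCC algorithm stops at a strictly feasible pair with $x^\top s\le\epsilon n$ after at most*

$$2\Big\lceil\frac{40000\,n}G\Big\rceil\Big\lceil\log_2\frac{67}\epsilon\Big\rceil=\mathcal O\Big(\big(\sqrt{\delta n}+\log n\big)\log\frac1\epsilon\Big)$$

*weak calls. All its iterates satisfy $x_is_i\ge x^\top s/(200n)$ for $i=1,\dots,n$.*

**Proof.** Initially $v_i=3$, so $F\le6n$ by (3.4). Step 3 is reached only when $F>100n$. Lemma 4.3 then provides a certificate, and Lemma 4.1 provides the stepsize. Halving $\mu$ at most doubles $F$, because $\phi$ is nonnegative and nonincreasing.

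Hence $F\le200n$ throughout, and Step 3 is executed at most $\lceil40000n/G\rceil$ times between consecutive halvings. Further, $x^\top s\le\mu F\le200n\mu$, so the gap is at most $67n\,2^{-k}$ after $k$ halvings. The last assertion follows from $x_is_i>\mu$. □

## 5 A lower bound for all deterministic algorithms

Throughout this section we assume that $\delta n\ge10^{10}$, and we put

$$\eta:=\frac{\sqrt\delta}{32},\qquad\rho:=\frac{25000}{\sqrt{\delta n}}\le\frac14. \tag{5.1}$$

No attempt is made to optimize the constants.

We describe an adversary that answers the calls and chooses $\mathcal L$ only at the end. Each informative answer is given one positive and one negative component of relative size about $\sqrt\delta$. Four variables are then eliminated, which leaves a problem of the original form whose starting point has been multiplied by $1-\rho$. The opposite signs will allow us to give nonnegative values to the eliminated variables. The main result is Theorem 5.6, and five lemmas lead to it.

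### 5.1 Positions and moves

A *position* consists of orthogonal subspaces $\mathcal X,\mathcal S\subset\mathbb R^n$ and disjoint index sets $\mathcal N,\mathcal B$, such that the restriction maps $\mathcal X\to\mathbb R^{\mathcal N}$ and $\mathcal S\to\mathbb R^{\mathcal B}$ are bijective. It records the commitments $\mathcal X\subset\mathcal L$ and $\mathcal S\subset\mathcal L^\perp$. Let $\mathcal R$ be the set of the remaining indices.

For $u\in\mathbb R^{\mathcal R}$, exactly one vector $\Lambda u\in\mathcal S^\perp$ equals $u$ on $\mathcal R$ and vanishes on $\mathcal N$, because orthogonality to $\mathcal S$ determines its components in $\mathcal B$. Similarly, exactly one vector $\Lambda'w\in\mathcal X^\perp$ equals $w$ on $\mathcal R$ and vanishes on $\mathcal B$. We have

$$\mathcal S^\perp=\mathcal X\oplus\Lambda\mathbb R^{\mathcal R},\qquad\mathcal X^\perp=\mathcal S\oplus\Lambda'\mathbb R^{\mathcal R}.$$

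Let $\pi:\mathcal S^\perp\to\mathbb R^{\mathcal R}$ and $\pi':\mathcal X^\perp\to\mathbb R^{\mathcal R}$ be the associated linear maps, whose kernels are $\mathcal X$ and $\mathcal S$. Since $(\Lambda u)^\top\Lambda'w=u^\top w$,

$$x^\top s=(\pi x)^\top(\pi's),\qquad x\in\mathcal S^\perp,\quad s\in\mathcal X^\perp. \tag{5.2}$$

The position has *level* $h$ if there are $\tilde x\in e+\mathcal X$ and $\tilde s\in e+\mathcal S$ with

$$\tilde x_{\mathcal N}=0,\qquad\tilde s_{\mathcal B}=0,\qquad\tilde x_{\mathcal R}=\tilde s_{\mathcal R}=he. \tag{5.3}$$

The initial position has $\mathcal X=\mathcal S=\{0\}$ and level $1$.

A *blocking pair* consists of vectors $u,w\in\mathbb R^{\mathcal R}$ and four distinct indices $i_1,i_2,j_1,j_2\in\mathcal R$ such that

$$u^\top w=0,\qquad\|u\|,\|w\|\le2,\qquad u_{j_1},\,w_{i_1}\ge\eta,\qquad u_{j_2},\,w_{i_2}\le-\eta. \tag{5.4}$$

Given such a pair, let $\mathcal R^+$ be $\mathcal R$ without these four indices, and let $r^+:=|\mathcal R^+|$. We define $\bar u,\bar w\in\mathbb R^{\mathcal R}$ to equal $-\rho$ on $\mathcal R^+$ and to satisfy

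$$\bar u_{j_1}=\bar u_{j_2}=-1,\qquad\bar u_{i_1}+\bar u_{i_2}=\tfrac12\rho^2r^+,\qquad\bar u^\top w=0, \tag{5.5a}$$

$$\bar w_{i_1}=\bar w_{i_2}=-1,\qquad\bar w_{j_1}+\bar w_{j_2}=\tfrac12\rho^2r^+,\qquad u^\top\bar w=0. \tag{5.5b}$$

These equations are solvable because $w_{i_1}\ne w_{i_2}$ and $u_{j_1}\ne u_{j_2}$. The *move* with this pair replaces the position by

$$
\begin{aligned}
\mathcal X^+&:=\mathcal X+\operatorname{span}(\Lambda u,\Lambda\bar u),&\qquad\mathcal N^+&:=\mathcal N\cup\{j_1,j_2\},\\
\mathcal S^+&:=\mathcal S+\operatorname{span}(\Lambda'w,\Lambda'\bar w),&\mathcal B^+&:=\mathcal B\cup\{i_1,i_2\}.
\end{aligned}
$$

**Lemma 5.1** *A move takes a position of level $h$ to a position of level $(1-\rho)h$.*

**Proof.** We have $\bar u^\top\bar w=\rho^2r^+-\frac12\rho^2r^+-\frac12\rho^2r^+=0$. Together with (5.2), (5.4) and (5.5), this shows that $\mathcal X^+\perp\mathcal S^+$.

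The vectors $\Lambda u$ and $\Lambda\bar u$ vanish on $\mathcal N$, and their restrictions to $\{j_1,j_2\}$ are linearly independent. Hence $\mathcal X^+\to\mathbb R^{\mathcal N^+}$ is bijective. Finally, $\tilde x+h\Lambda\bar u$ vanishes on $\mathcal N^+$ and equals $(1-\rho)h$ on $\mathcal R^+$. The dual statements are symmetric. □

### 5.2 Answering the calls

We say that a position *settles* a call if some single answer is valid for every $\mathcal L$ with $\mathcal X\subset\mathcal L\subset\mathcal S^\perp$. In the next two lemmas, $\mathcal A$ is any subset of $\mathcal R$ with at least $n/2$ elements.

**Lemma 5.2** *A weak call is either settled already, or is settled after a move with a suitable blocking pair whose indices lie in $\mathcal A$.*

**Proof.** By symmetry, let $\mathcal V=\mathcal L$. Put $K_0:=K\cap\mathcal S^\perp$. If $K_0$ is empty, strict separation gives a certificate in $\mathcal S$. If $0\in\pi K_0$, then $K$ contains a point of $\mathcal X$. The call is settled in both cases.

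Otherwise, let $\overline K$ be the positive multiple of $\pi K_0$ whose point $p$ of least norm has $\|p\|=1$. Then $p^\top y\ge1$ for all $y\in\overline K$. Consider the symmetric convex set $C:=\sqrt\delta\,(\overline K-\overline K)$. For $i\in\mathcal A$, write

$$e_i=c^i+f^i,$$

where $c^i$ is the Euclidean projection of $e_i$ onto $C$. The projection satisfies $(f^i)^\top y\le(f^i)^\top c^i$ for all $y\in C$. Taking $y=0$ gives $(f^i)^\top c^i\ge0$, while $4(f^i)^\top c^i\le\|e_i\|^2=1$. Therefore

$$\|c^i\|\le1,\qquad\|f^i\|\le1,\qquad|(f^i)^\top y|\le\tfrac14\quad\text{for all }y\in C. \tag{5.6}$$

Since $c^i_i+f^i_i=1$, one of the two families $q^i=c^i$ or $q^i=f^i$ has $q^i_i\ge1/2$ for at least $n/4$ indices. From these we discard the indices with $|p_i|>\eta$, of which there are at most $1024/\delta\le n/8$. Each $q^i$ has at most $16$ components of modulus above $1/4$, and more than $33$ indices remain. Counting pairs, we find two remaining indices $i\ne k$ with $|q^i_k|\le1/4$ and $|q^k_i|\le1/4$. The vector

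$$z:=p+\tfrac14\sqrt\delta\,(q^i-q^k)$$

then satisfies $\|z\|\le2$, $z_i\ge\sqrt\delta/16-\eta=\eta$ and $z_k\le-\eta$.

Next choose two further indices $l,l'\in\mathcal A$ with $|z_l|,|z_{l'}|\le\|z\|/10$. Let $z'$ be the orthogonal projection of $e_l-e_{l'}$ onto $z^\perp$. Then $\|z'\|\le2$, $z'_l\ge0.98$ and $z'_{l'}\le-0.98$. Thus both $(z,z')$ and $(z',z)$ are blocking pairs.

Suppose first that $q^i=c^i$. Then $z\in\overline K+\delta(\overline K-\overline K)$, so some $d\in K_0+\delta(K_0-K_0)$ has $\pi d$ proportional to $z$. After the move with $(u,w)=(z,z')$ we have $d\in\mathcal X^+$, and $d$ is a valid point.

Suppose next that $q^i=f^i$. For $y\in\overline K$ we have $\sqrt\delta\,(y-p)\in C$, and (5.6) gives

$$z^\top y=p^\top y+\tfrac14(f^i-f^k)^\top\sqrt\delta\,(y-p)+\tfrac14\sqrt\delta\,(f^i-f^k)^\top p\ \ge\ 1-\tfrac18-\tfrac12>0.$$

By (5.2), no point of $K_0$ is orthogonal to $\Lambda'z$. After the move with $(u,w)=(z',z)$, the set $K$ therefore misses $(\mathcal S^+)^\perp$, and strict separation gives a certificate in $\mathcal S^+$. □

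**Lemma 5.3** *The conclusion of Lemma 5.2 also holds for a Newton call.*

**Proof.** Let the call be $(M,z)$. For each $w\in\mathbb R^{\mathcal R}$, there is a unique $ds\in\Lambda'w+\mathcal S$ such that $dx:=z-M\,ds$ is orthogonal to $\mathcal S$. The map $w\mapsto\pi\,dx$ is affine, say $\pi\,dx=\bar z-\overline Mw$. If $ds_1$ and $ds_2$ correspond to $w_1$ and $w_2$ when $z=0$, then (5.2) gives $w_1^\top\overline Mw_2=ds_1^\top M\,ds_2$. Hence $\overline M$ is symmetric positive definite.

If $\bar z=0$, the choice $w=0$ gives $(dx,ds)\in\mathcal X\times\mathcal S$, and the call is settled. Otherwise, it suffices to solve $u+\overline Mw=\bar z$ with positive multiples of the vectors of a blocking pair, since the move then places $(dx,ds)$ in $\mathcal X^+\times\mathcal S^+$.

Let $Q:=\lambda(\lambda I+\overline M)^{-1}$, so that $0\prec Q\prec I$. Each $Q_{ii}$ increases continuously from $0$ to $1$ as $\lambda$ runs over $(0,\infty)$. We choose $\lambda$ so that $Q_{ii}\ge1/2$ on at least half of $\mathcal A$ and $Q_{ii}\le1/2$ on at least half of $\mathcal A$. Put $p:=Q\bar z\ne0$.

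At most $900$ indices have $|p_i|>\|p\|/30$, and each row of $Q$ has at most $400$ entries of modulus above $1/20$. We can therefore choose distinct $i_1,i_2$ in the first half and $j_1,j_2$ in the second, one after another, with two properties: all four satisfy $|p_i|\le\|p\|/30$, and the off-diagonal entries of $Q$ among them have modulus at most $1/20$. Define

$$f:=e_{i_1}-e_{i_2}-e_{j_1}+e_{j_2},\qquad u:=p-t(I-Q)f,\qquad\lambda w:=p+tQf.$$

Then $u+\overline Mw=\bar z$ for every $t$. The product $u^\top w$ is a quadratic in $t$ that is positive at $0$ and has a negative leading coefficient. We let $t$ be its positive root.

Since $\lambda w-u=tf$, we obtain $\|u\|^2+\|\lambda w\|^2=4t^2$. Also $p=Qu+(I-Q)\lambda w$, so $\|p\|\le3t$. It follows that

$$\lambda w_{i_1}/t\ \ge\ \tfrac12-\tfrac3{20}-\tfrac1{10}=\tfrac14\ \ge\ \eta,$$

and the other three sign conditions in (5.4) follow in the same way. Thus $(u/t,\lambda w/t)$ is a blocking pair. □

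### 5.3 The choice of indices

We number the moves $t=0,1,\dots$, and let $I_t$ be the set of the four indices of move $t$. Let $g^t:=|u|+|w|$ be formed componentwise from its blocking pair and extended by zero to $\mathbb R^n$. Then $\|g^t\|_1\le4\sqrt n$. We write $g^t(I):=\sum_{i\in I}g^t_i$.

Later moves must not concentrate on indices where earlier pairs are large. The following lemma ensures this by a discounted, diagonal version of the argument in [3].

**Lemma 5.4** *Before each move, one can forbid at most $0.4n$ indices, using only the earlier moves, so that the following holds. If every move avoids the indices forbidden for it, then*

$$\sum_{k>t}(1-\rho)^{k-t}g^t(I_k)\le\frac{160}{\rho\sqrt n}\qquad\text{for every }t. \tag{5.7}$$

**Proof.** Let $\kappa:=80/\sqrt n$. Before move $k$ we maintain numbers $\ell_t>0$, $t<k$, with $\sum_t1/\ell_t\le1/\kappa$. Nothing is forbidden for $k=0$. For $k\ge1$, let

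$$W:=\sum_{t<k}\Big(\frac1{\ell_t}-\frac1{\ell_t+\kappa}\Big),\qquad U_i:=\sum_{t<k}g^t_i\Big[\frac1{\ell_t+\kappa}+\frac1{W(\ell_t+\kappa)^2}\Big].$$

Since $W\ge\kappa\sum_t(\ell_t+\kappa)^{-2}$, we have $\sum_iU_i\le8\sqrt n/\kappa=n/10$. We forbid the indices with $U_i>1/4$, of which there are at most $0.4n$.

Let $I_k$ avoid them, and put

$$y_t:=g^t(I_k),\qquad\lambda_1:=\sum_t\frac{y_t}{\ell_t+\kappa},\qquad\lambda_2:=\frac1W\sum_t\frac{y_t}{(\ell_t+\kappa)^2}.$$

Then $\lambda_1+\lambda_2\le1$. These two numbers vanish together, so $\lambda_1<1$. Hence $\ell_t+\kappa-y_t\ge(1-\lambda_1)(\ell_t+\kappa)>0$, and

$$\sum_t\frac1{\ell_t+\kappa-y_t}\le\sum_t\frac1{\ell_t+\kappa}+\frac{W\lambda_2}{1-\lambda_1}\le\sum_t\frac1{\ell_t}.$$

We replace each $\ell_t$ by $(\ell_t+\kappa-y_t)/(1-\rho)$ and introduce $\ell_k:=\kappa/\rho$. The new sum of reciprocals is at most $(1-\rho)/\kappa+\rho/\kappa=1/\kappa$, as required.

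Finally, unrolling the recurrence for $\ell_t$ and using its positivity gives

$$\sum_{k>t}(1-\rho)^{k-t-1}g^t(I_k)\le\frac\kappa\rho+\kappa\sum_{j\ge0}(1-\rho)^j=\frac{2\kappa}\rho,$$

which implies (5.7). □

### 5.4 The lower bound

**Lemma 5.5** *Suppose that $N\le n/40$ moves are made from the initial position and that (5.7) holds. Let $\mathcal X$ and $\mathcal S$ be the final subspaces. Then there are $\hat x\ge0$ and $\hat s\ge0$ such that*

$$\hat x-e\perp\mathcal S,\qquad\hat s-e\perp\mathcal X,\qquad e^\top\hat x=e^\top\hat s=\tfrac12\big[n-(1-\rho)^{2N}(n-4N)\big]. \tag{5.8}$$

**Proof.** Let $\hat x$ be the unique vector supported on the final set $\mathcal B$ with $\hat x-e\perp\mathcal S$. We define $\hat s$ symmetrically, and give the argument for $\hat x$.

Before move $t$, the level is $h_t:=(1-\rho)^t$, and the remaining set $\mathcal R_t$ has $r_t:=n-4t\ge0.9n$ elements. Let $\tilde x$ be the vector in (5.3) at that time. The difference $\hat x-\tilde x$ is orthogonal to the final $\mathcal S$ and vanishes on the set $\mathcal N$ of that time. By (5.2), the vectors $w$ and $\bar w$ of move $t$ therefore satisfy

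$$\bar w^\top(\hat x_{\mathcal R_t}-h_te)=0,\qquad w^\top(\hat x_{\mathcal R_t}-h_te)=0. \tag{5.9}$$

The first equation determines the sum $a_t:=\hat x_{i_1}+\hat x_{i_2}$ for the indices of move $t$. Indeed, with $\sigma_t:=\sum_{k\ge t}a_k$, it becomes by (5.5b)

$$a_t=2h_t+\rho\big(1-\tfrac12\rho\big)h_tr_{t+1}-\rho\,\sigma_{t+1}.$$

Putting $\Delta_t:=\frac12h_tr_t-\sigma_t$, we find

$$a_t=2h_t+\tfrac12\rho h_tr_{t+1}+\rho\Delta_{t+1},\qquad\Delta_t=(1-\rho)\Delta_{t+1},\qquad\Delta_N=\tfrac12h_Nr_N.$$

Thus $e^\top\hat x=\sigma_0=\frac12n-\frac12h_N^2r_N$, which is the value in (5.8). Moreover, $0<\Delta_{t+1}\le\frac12h_tn$ and $\rho n\ge2$, so

$$0.45\,\rho nh_t\le a_t\le2\rho nh_t. \tag{5.10}$$

We now prove $\hat x\ge0$ by backward induction on $t$. Suppose that the components belonging to each move $k>t$ are nonnegative. They are then at most $a_k$. The second equation in (5.9), together with (5.7) and (5.10), gives

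$$|w_{i_1}\hat x_{i_1}+w_{i_2}\hat x_{i_2}|\le2h_t\sqrt n+\sum_{k>t}2\rho nh_k\,g^t(I_k)\le322\,h_t\sqrt n.$$

By (5.1) and (5.10), $\eta a_t\ge350\,h_t\sqrt n$. Hence the affine combination of $w_{i_1}$ and $w_{i_2}$ with coefficients $\hat x_{i_1}/a_t$ and $\hat x_{i_2}/a_t$ lies in $[-\eta,\eta]$. This interval is contained in $[w_{i_2},w_{i_1}]$, so both coefficients are nonnegative. □

**Theorem 5.6** *Let $10^{10}/n\le\delta\le1$ and $T+1\le\min\{m,n-m\}/20$. Consider any deterministic algorithm that makes at most $T$ weak or Newton calls and outputs a vector $x\ge0$. There are a subspace $\mathcal L$ of dimension $n-m$ and valid answers for which*

$$e^\top x-f^*+n\operatorname{dist}(x,e+\mathcal L)\ \ge\ 0.9\,n\,\exp\Big(-\frac{10^5\,(T+1)}{\sqrt{\delta n}}\Big). \tag{5.11}$$

**Proof.** After the output $x$ has been produced, we append a Newton call with $M=I$ and $z=x-e$. We answer all the calls by Lemmas 5.2 and 5.3, taking for $\mathcal A$ the indices of $\mathcal R$ that Lemma 5.4 does not forbid. There are $N\le T+1\le n/40$ moves, so $|\mathcal A|\ge0.9n-0.4n=n/2$ at every stage.

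Let $\hat x$ and $\hat s$ be given by Lemma 5.5. The final subspaces $\mathcal X$ and $\mathcal S$ have dimension $2N$, and $2N+1\le\min\{m,n-m\}$. We may therefore choose $\mathcal L$ of dimension $n-m$ with

$$\mathcal X+\operatorname{span}(\hat x-e)\subset\mathcal L\subset\mathcal S^\perp.$$

Every answer is valid for this $\mathcal L$. Further, $\hat x$ is feasible for (P), so $f^*\le e^\top\hat x$.

The appended call gives $x-e=dx+ds$ with $dx\in\mathcal X$ and $\|ds\|=\operatorname{dist}(x,e+\mathcal L)$. From $(\hat s-e)^\top dx=0$ we deduce

$$e^\top x=\hat s^\top x+n-e^\top\hat s-(\hat s-e)^\top ds.$$

Here $\hat s^\top x\ge0$, and $\|\hat s-e\|\le n/2+\sqrt n\le n$ by (5.8). The left-hand side of (5.11) is thus at least

$$n-e^\top\hat s-e^\top\hat x=(1-\rho)^{2N}(n-4N)\ge0.9\,n\exp\big(-4\rho(T+1)\big),$$

and (5.1) completes the proof. □

The distance term in (5.11) shows that the bound also applies to methods whose output satisfies the equations only approximately.

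## 6 The optimal number of calls and some consequences

One more upper bound is needed for small $m$ or small $n-m$. It is the usual constraint generation argument.

**Lemma 6.1** *Problems (P) and (D) can be solved exactly with at most $\min\{m,n-m\}$ weak calls.*

**Proof.** We maintain a subspace $\mathcal S\subset\mathcal L^\perp$, initially $\{0\}$. Without any call, we solve (P) and (D) with $\mathcal S^\perp$ in place of $\mathcal L$. This gives a complementary pair $(x,s)$ in which $s$ is feasible for (D).

We then submit $K=\{x-e\}$ with $\mathcal V=\mathcal L$. If a point is returned, $x$ is feasible and the pair is optimal. A certificate lies in $\mathcal L^\perp\setminus\mathcal S$, and we add it to $\mathcal S$. After $m$ certificates we have $\mathcal S=\mathcal L^\perp$. Exchanging (P) and (D) gives the bound $n-m$. □

**Theorem 6.2** *Let $1\le m<n$, $(\log n)^2/n\le\delta\le1$ and $0<\epsilon\le1/2$. Then, with absolute constants,*

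$$\mathcal C(n,m,\delta,\epsilon)=\Theta\Big(\min\Big\{m,\ n-m,\ \sqrt{\delta n}\,\log\frac1\epsilon\Big\}\Big). \tag{6.1}$$

*The upper bound uses weak calls only. The lower bound also holds whenever $10^{10}/n\le\delta\le1$.*

**Proof.** The upper bound follows from Theorem 4.4 and Lemma 6.1, since $\sqrt{\delta n}\ge\log n$.

At least one call is always necessary. Indeed, the only point that is feasible for every $\mathcal L$ is $e$, and its error is $n$ when $e\in\mathcal L$. If $\delta n\ge10^{10}$ and $T$ calls suffice, then Theorem 5.6 gives

$$T+1\ge\min\Big\{\frac{\min\{m,n-m\}}{20},\ 10^{-5}\sqrt{\delta n}\,\log\frac{0.9}\epsilon\Big\}.$$

The lower bound follows because $T\ge(T+1)/2$. In the remaining case $(\log n)^2\le\delta n<10^{10}$, the dimension is bounded by an absolute constant, and $T\ge1$ is enough. □

We draw three consequences. Assume that $m$ and $n-m$ are large enough for the last term in (6.1) to be the smallest.

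Firstly, consider a deterministic method that makes $r$ calls per iteration, each of which is a Newton call or a weak call of fixed accuracy. It needs $\Omega(r^{-1}\sqrt n\log(1/\epsilon))$ iterations in the worst case. This covers the PDSOC algorithm and its higher-order versions with any rules for the centring parameters and stepsizes. It still applies if their Taylor approximations are replaced by weak calls on level sets of the primal or dual barrier function.

Secondly, a deterministic refinement scheme that halves the initial gap in $\mathcal O(1)$ calls must have $\delta=\mathcal O(1/n)$. Conversely, at $\delta=1/n$ the PDCC algorithm needs only $\mathcal O(\log n)$ calls per halving.

Thirdly, the lower bound passes to approximate regression in arbitrary norms. A *regression call* takes a norm $|\cdot|$, a vector $z$ and $\mathcal V\in\{\mathcal L,\mathcal L^\perp\}$. It returns some $d\in\mathcal V$ with $|z-d|\le(1+5\delta)\min_{y\in\mathcal V}|z-y|$.

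**Corollary 6.3** *Under the conditions of Theorem 6.2, suppose that regression calls are allowed as well. Then the lower bound in (6.1) holds after division by $\log(2+\delta^{-1}\log n)$.*

**Proof.** We simulate a regression call. By John's theorem [15], any norm on $\mathbb R^n$ is within a factor $\sqrt n$ of an ellipsoidal norm, and one Newton call minimizes the latter over $z-\mathcal V$. This gives $d_0\in\mathcal V$ such that the true minimum lies in $[R_0/\sqrt n,R_0]$, where $R_0:=|z-d_0|$. We may assume that $R_0>0$.

A weak call on the ball of radius $R$ about $z$ either returns $d$ with $|z-d|\le(1+2\delta)R$, or proves that the minimum exceeds $R$. We bisect over the radii $R_0(1+\delta)^{-k}$, down to the first one below $R_0/\sqrt n$. After $\mathcal O(\log(2+\delta^{-1}\log n))$ calls, we have a point within a factor $(1+\delta)(1+2\delta)\le1+5\delta$ of the minimum. The result now follows from Theorem 6.2. □

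## 7 Conclusions

We have determined how much a deterministic black-box algorithm for LP can gain from approximate solutions of nonlinear subproblems. For $(\log n)^2/n\le\delta\le1$, and until the number of calls reaches the order of $\min\{m,n-m\}$, each halving of the error costs $\Theta(\sqrt{\delta n})$ calls in the worst case. The PDCC algorithm attains this rate in a wide neighbourhood of the central path. The exponent $1/2$, which higher-order correctors approach, is therefore a limit for every corrector of fixed relative accuracy in this model.

The results count calls, not arithmetic operations, and the hard instance has real data and depends on the algorithm. The lower bound does not cover nonlinear subproblems that couple the primal and dual variables in a single call, nor does it cover randomized algorithms. We leave both cases open.
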